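# Minimax-Optimal Distributionally Robust Reinforcement Learning from Shared Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to learn a distributionally robust policy when the same randomness drives many transitions. The learner receives independent *scenarios*, each of which assigns a next state to every stage, state and action. The dependence inside a scenario is arbitrary. This covers common random numbers, samples reused across the stages of a stationary model, and control problems in which only past disturbances are recorded. We propose the Nested Robust Phased Value Learning (NRPVL) algorithm and show that this dependence costs almost nothing. For total variation, chi-square, Kullback-Leibler and Wasserstein uncertainty sets, NRPVL matches lower bounds that we prove for independent, adaptively chosen samples. The match is up to logarithms, an additive $H^{1+o(1)}$ scenarios, where $H$ is the horizon, and the constant in one exponent for Kullback-Leibler sets. In particular, we determine the minimax sample complexity of finite-horizon robust learning with a generative model for all four sets, for both stationary and non-stationary dynamics.

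## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) seeks a policy that does well under every model near a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). Xu, Panaganti and Kalathil (2023) showed that the required number of samples is linear in the number of states for four standard uncertainty sets. Their Robust Phased Value Learning (RPVL) algorithm follows Kakade (2003) in drawing new samples at each of the $H$ stages. Each backup is then independent of the value function to which it is applied. They left open the optimal dependence on $H$, and whether Kullback-Leibler (KL) sets admit a problem-independent bound.

Their experiments suggest a further question. In the Gambler's Problem, one coin drives every transition at every stage, so a single toss is a sample of all of them. Inventory and queueing models driven by a record of past demands have the same structure. Dividing such a record among the stages wastes a factor of $H$. Reusing it lets the policy overfit (Section 5). We therefore ask: *can a robust policy be learned at the optimal rate when samples are shared, in an arbitrary way, across stages, states and actions?* We show that it can.

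The closest sharp results use independent samples for different state-action pairs. For discounted problems, Shi et al. (2023) settle total variation (TV) sets, and chi-square sets whose radius is very small or at least constant; see also Chen et al. (2026, Theorems 7.4 and 7.5). Shi et al. (2024) and Jiao and Li (2024) treat non-stationary episodic TV sets. Wang et al. (2026) give sharp KL bounds in terms of the smallest transition probability. For Wasserstein sets we know of no earlier matching bounds. Wang et al. (2024) allow shared disturbances and estimate the robust *value*. This does not give the optimal rate for *policies*, since acting greedily can multiply an estimation error by $H$.

Without robustness, the leave-one-out arguments of Agarwal et al. (2020) and Li et al. (2020) also rest on independence. Sidford et al. (2018) and Ren et al. (2021) reuse samples across stages, and their bounds are optimal when the target error is small enough. For discounted problems, Jin et al. (2024) and the preprint arXiv:2612.20059 extend the accuracy range of model-free methods.

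| | TV | chi-square | KL | Wasserstein |
|---|---|---|---|---|
| RPVL | $\frac{H^5}{\epsilon^2}$ | $\frac{(1+\rho)^2H^5}{(\sqrt{1+\rho}-1)^2\epsilon^2}$ | $\frac{H^5}{\rho^2p_{\min}^2\epsilon^2}$ | $\frac{(B_p+\rho^p)^2H^5}{\rho^{2p}\epsilon^2}$ |
| **This work** | $\frac{H^2\min\{H,1/\rho\}}{\epsilon^2}$ | $\frac{H^3+\rho H^4}{\epsilon^2}$ | $\frac{H^3+\rho H^4e^{C\rho H^2/\epsilon}}{\epsilon^2}$ | $\frac{H^4}{\epsilon^2}$ |
| **Lower bound** | same | same | same, with $c$ for $C$ | same |

*Table 1: Scenarios needed for an $\epsilon$-optimal policy at radius $\rho$, omitting logarithms and our additive $H^{1+o(1)}$. Multiplying by $|\mathcal S||\mathcal A|$ gives the number of queries to a stationary generative model. Here $p_{\min}$ is the smallest positive nominal probability and $B_p$ is the largest transport cost.*

**Our Contributions:** (1) We give one algorithm that attains the rates in Table 1 under arbitrary sharing. Its number of scenarios is polylogarithmic in the numbers of states and actions. (2) We prove matching lower bounds, which answer both questions of Xu et al. In their non-stationary model, $H^5$ is optimal for Wasserstein sets and for chi-square sets of constant radius, and every problem-independent KL bound is exponential in $\rho H^2/\epsilon$. In the stationary model, $H^5$ falls to $H^4$.

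**Remark 1.** We use several known ideas. Estimating differences of backups is variance reduction (Sidford et al., 2018; Wang et al., 2023). The recursion has the shape of a multigrid W-cycle (Hackbusch, 1985). We also use a law of total variance (Azar et al., 2013) and the quantile form of law-invariant risk measures (Kusuoka, 2001). Scenarios appear in Ng and Jordan (2000), and rare-event lower bounds in Duchi and Namkoong (2021). The new ingredients are the nesting of phases, an error measure that survives the nesting, and a concentration bound for differences of robust backups.

## 2 Preliminaries and Problem Formulation

**Notations:** We write $PV=\mathbb E_{s\sim P}V(s)$ and $\|\cdot\|$ for the supremum norm. The squared Hellinger distance is $\mathrm{Hel}^2(P,P')=\sum_s(\sqrt{P(s)}-\sqrt{P'(s)})^2$. The letters $c,C$ and the symbol $\lesssim$ refer to universal positive constants. We write $\tilde O(T)$ for a quantity at most $CT\log^C(TH|\mathcal S||\mathcal A|/\delta)$, and set $\Lambda(x)=xe^{C\sqrt{\log x}}=x^{1+o(1)}$.

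**Robust Markov Decision Process:** The state and action sets $\mathcal S,\mathcal A$ are finite, and $H\ge2$. Each triple $z=(h,s,a)$ has a known reward $r_z\in[0,1]$, an unknown nominal next-state law $P_z^o$, and an uncertainty set $\mathcal P_z=\{P:D(P,P_z^o)\le\rho\}$.

**Choices of Uncertainty Sets:** We take $D(P,P^o)$ to be one of the following:

- the TV distance $\frac12\|P-P^o\|_1$, with $\rho<1$;
- the chi-square divergence $\sum_sP^o(s)f(P(s)/P^o(s))$ with $f(t)=(t-1)^2$ and $P\ll P^o$;
- the KL divergence, defined in the same way with $f(t)=t\log t-t+1$;
- the Wasserstein distance $W_p$ of a known metric $d$, with $1\le p<\infty$, so that the transport budget is $\rho^p$.

**Robust Dynamic Programming:** Let $L_zV=\min_{P\in\mathcal P_z}PV$. Policies are deterministic and Markov. With zero values at stage $H+1$, the robust values satisfy (Iyengar, 2005)
$$V_h^*(s)=\max_a\{r_z+L_zV^*_{h+1}\},\qquad V_h^\pi(s)=r_z+L_zV_{h+1}^\pi\ \text{ for }a=\pi_h(s).$$
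A policy is *$\epsilon$-optimal* if $\|V_1^*-V_1^\pi\|\le\epsilon$.

**Shared Samples:** A *scenario* is a random map $\omega$ from triples to states such that $\omega(z)\sim P_z^o$ for every $z$. Nothing is assumed about the joint law of its coordinates. The learner observes i.i.d. scenarios. The cost of one scenario depends on the setting:

- With a non-stationary generative model, it is $|\mathcal S||\mathcal A|H$ queries.
- With a stationary generative model, where $P_z^o$ does not depend on $h$, it is $|\mathcal S||\mathcal A|$ queries.
- With known dynamics $s'=F_h(s,a,\xi)$ and an unknown disturbance law, it is one observation of $\xi$.

## 3 Algorithm and Sample Complexity

**Backups.** Each of the four sets has a representation
$$L_zV=\operatorname{opt}_{\theta\in\Theta}\ell_\theta(P_z^o,V),\tag{1}$$
where $\ell$ is known and opt is an infimum or a supremum (Appendix A). Let $q_{P,V}$ be the quantile function of $V(s')$ for $s'\sim P$.

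- For TV, $\Theta$ contains only $w=\mathbf 1_{(0,1-\rho)}$, and $\ell_w(P,V)=\rho\min_sV(s)+\int_0^1wq_{P,V}$.
- For chi-square and KL, $\Theta$ consists of the nonincreasing $w\ge0$ on $(0,1)$ with $\int w=1$ and $\int f(w)\le\rho$. Here $\ell_w(P,V)=\int_0^1wq_{P,V}$ and opt is the infimum.
- For Wasserstein, $\Theta=[0,\infty)$, opt is the supremum, and $\ell_\lambda(P,V)=PV^\lambda-\lambda\rho^p$ with $V^\lambda(s')=\min_y\{V(y)+\lambda d^p(y,s')\}$.

A *batch of precision $m\ge1$* consists of $n(m)=\lceil Cm\log^3(2m|\mathcal S|/\delta')\rceil$ new scenarios. Here $\delta'$ is $\delta$ divided by $H|\mathcal S||\mathcal A|$ and by the total number of batches, which the schedule below fixes in advance. With $\hat P_z$ the empirical law of $\omega(z)$ in the batch, put
$$\hat D_{z,\theta}(V,V')=\ell_\theta(\hat P_z,V)-\ell_\theta(\hat P_z,V').$$
Let $D_{z,\theta}$ be the same difference under $P_z^o$.

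**Tables.** A *table* $X$ on an interval of stages $[h_0,h_1)$ consists of numbers $X(z,\theta)$ for $h_0\le h<h_1$ and a terminal vector $V^X_{h_1}$. Its action values, values and gaps are
$$Q^X(z)=\operatorname{opt}_\theta X(z,\theta),\qquad V_h^X(s)=\max_aQ^X(z),\qquad g^X(z)=V^X_h(s)-Q^X(z).$$
Its *implied reward* is
$$r^X(z,\theta)=X(z,\theta)-\ell_\theta(P_z^o,V_{h+1}^X).$$
The learner does not know $r^X$. Its aim is $r^X\approx r$, because $r^X=r$ and $V^X_{H+1}=0$ give $V^X=V^*$.

A *task* $(Y,u,v)$ consists of a table $Y$, a function $u(z,\theta)$ and a vector $v$. It asks for a table $X$ with terminal vector $v$ and $r^X\approx r^Y+u$.

Once a table is fixed, one batch can measure its error at all stages simultaneously. Repairing that error needs new samples in each phase, but only at low relative accuracy. NRPVL applies this observation recursively.

---

**Algorithm 1: Nested Robust Phased Value Learning (NRPVL)**

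**Input:** $\epsilon$, $\delta$, and a parameter $\kappa\ge0$ determined by the uncertainty set. Put $m(L,\eta)=L(1+\kappa L)/(c_0\eta^2)^2$, where $c_0$ is a small universal constant.

**Routines.** Each receives a task $(Y,u,v)$ and returns a table with terminal vector $v$.

- $\mathrm{Step}(\eta)$, for a single stage $h$. Draw a batch of precision $m(1,\eta)$. Return $Y+u+\hat D(v,V^Y_{h+1})$.
- $\mathrm{Split}(\mathsf R,L)$. Cut the interval into as few pieces of length at most $L$ as possible. From the last piece to the first, run $\mathsf R$ on the restrictions of $Y$ and $u$. The terminal vector is $v$ for the last piece, and otherwise the value just computed at the start of the following piece. Join the outputs.
- $\mathrm{Correct}(\mathsf R,L,\eta)$. Compute $X'=\mathsf R(Y,u,v)$. Draw *one* batch of precision $m(L,\eta)$, and at *all* stages set
$$u'=Y+u+\hat D(V^{X'}_{h+1},V^Y_{h+1})-X'.$$
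Return $\mathsf R(X',u',v)$.

**Schedule.**

1. Let $H_4=H$ and $H_{i+1}=\lceil H_i/2^{i-2}\rceil$, up to the first $J$ with $H_J=1$. Set $\mathsf R_J=\mathrm{Step}(2^{-J})$ and, for $4\le i<J$,
$$\mathsf R_i=\mathrm{Split}\big(\mathrm{Correct}(\mathsf R_{i+1},H_{i+1},2^{-i-1}),\,H_{i+1}\big).$$
2. Let $\zeta_0=\min\{\epsilon/(4H),1/16\}$ and $\zeta_{j+1}=\min\{\sqrt{\zeta_j}/2,1/16\}$, up to the first $j^*$ with $\zeta_{j^*}=1/16$. Set $\mathsf T_{j^*}=\mathsf R_4$ and $\mathsf T_j=\mathrm{Correct}(\mathsf T_{j+1},H,\zeta_{j+1})$ for $j<j^*$.
3. Let $Y(z,\theta)=\ell_\theta(P,0)$, which does not depend on $P$. Compute $X=\mathsf T_0(Y,r,0)$.

**Output:** $\hat\pi_h(s)\in\arg\max_aQ^X(h,s,a)$.

---

**Remark 2.** The tables have finite descriptions. For divergences, $X(z,w)$ is a constant plus the integral of $w$ against a step function. Averaging $w$ over the steps turns opt into a finite convex program. For Wasserstein sets, $X(z,\lambda)$ is piecewise linear in $\lambda$. In both cases the size is polynomial in $|\mathcal S|$ and the number of scenarios.

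### 3.1 Sample Complexity Results

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$. An algorithm *succeeds* if its output is $\epsilon$-optimal with probability at least $1-\delta$, for every nominal model and every joint law of a scenario.

**Theorem 1 (TV uncertainty set).** Let $B=\min\{H,1/\rho\}$. NRPVL with $\kappa=\rho$, run on the overlapping windows of Appendix B.5, succeeds with $\tilde O(N_{\rm TV}+\Lambda(B))$ scenarios, where
$$N_{\rm TV}=H^2B/\epsilon^2.$$

**Theorem 2 (Chi-square uncertainty set).** NRPVL with $\kappa=\rho$ succeeds with $\tilde O(N_\chi+\Lambda(H))$ scenarios, where
$$N_\chi=(H^3+\rho H^4)/\epsilon^2.$$

**Theorem 3 (KL uncertainty set).** NRPVL with $\kappa=2\rho e^{C\rho H^2/\epsilon}$ succeeds with $\tilde O(N_{\rm KL}(C)+\Lambda(H))$ scenarios, where
$$N_{\rm KL}(C)=\big(H^3+\rho H^4e^{C\rho H^2/\epsilon}\big)/\epsilon^2.$$
If a lower bound $p_{\min}$ on the positive nominal probabilities is known, then $\tilde O((H^3+\rho H^4/p_{\min})/\epsilon^2+\Lambda(H))$ scenarios also suffice.

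**Theorem 4 (Wasserstein uncertainty set).** For every metric, order and radius, NRPVL with $\kappa=1$ succeeds with $\tilde O(N_{\rm W})$ scenarios, where
$$N_{\rm W}=H^4/\epsilon^2.$$

**Theorem 5 (Lower bounds).** Let $|\mathcal S|\ge3$, $|\mathcal A|\ge2$, $H\ge10$, $\epsilon\le cH$ and $\rho>0$. For TV assume $\rho\le1/4$, and for Wasserstein use the metric of Appendix B.6. Let $N_*$ be $N_{\rm TV}$, $N_\chi$, $N_{\rm KL}(c)$ or $N_{\rm W}$, respectively. An algorithm that is $\epsilon$-optimal with probability at least $3/4$ on every instance needs, in the worst case,

- $c|\mathcal S||\mathcal A|HN_*$ adaptive queries to a non-stationary generative model;
- $c|\mathcal S||\mathcal A|N_*$ adaptive queries to a stationary generative model, and hence $cN_*$ scenarios.

**Remark 3.** The term $\Lambda$ is dominated whenever $\epsilon\le He^{-C\sqrt{\log H}}$. It is dominated for every $\epsilon$ when $\rho$ is bounded below by a constant. In the remaining cases it costs a factor of at most $H^{o(1)}$.

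## 4 Sample Complexity Analysis

This section states the intermediate results, which are proved in Appendix B. Let $\sigma_z(W)$ be the standard deviation of $W$ under $P_z^o$. Let
$$\mathcal H_z=\{\mu:\mathrm{Hel}^2(\mu,P_z^o)\le2\kappa\},$$
a compact convex set of probability vectors. For a function $e(z,\theta)$, write $|e|(z)=\sup_\theta|e(z,\theta)|$.

We call the representation (1) *$(\kappa,\beta)$-regular* if the following hold for all $z,V,V'$, with $W=V-V'$.

- **(R1)** For every $\theta$, $D_{z,\theta}(V,V')\le\max_{\mu\in\mathcal H_z}\mu W$.
- **(R2)** For a batch of any precision $m$, with probability at least $1-\delta'$,
$$\sup_\theta|\hat D_{z,\theta}(V,V')-D_{z,\theta}(V,V')|\le\frac{\sigma_z(W)}{\sqrt m}+\|W\|\Big(\sqrt{\frac\kappa m}+\frac1m+\beta\Big).\tag{2}$$

All our upper bounds come from one result.

**Theorem 6.** If (1) is $(\kappa,\beta)$-regular with $\beta\le c\epsilon/H^2$, then NRPVL succeeds with
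$$\tilde O\big((H^3+\kappa H^4)/\epsilon^2+\Lambda(H)\big)$$
scenarios.

*Step 1: error propagation.* A *path* on $[h_0,h_1)$ starts from any stage and state in the interval, follows any policy, and moves according to any laws $\mu_z\in\mathcal H_z$. We write $\langle u\rangle$ for the expected sum of $u(z)$ along the path, through stage $h_1-1$. **Every inequality between such brackets is meant to hold for every path.**

We allow a table to have large errors along paths on which it also has large gaps. The next lemma shows that such errors do little harm.

**Lemma 1.** Assume (R1). Let $X,Y$ be tables on an interval of length at most $L$. Put $K=1+\kappa L$ and $W=V^X-V^Y$. Suppose that $\|W_{h_1}\|\le b$ and
$$\langle|r^X-r^Y|\rangle\le b+\tfrac14\langle g^X+g^Y\rangle.$$
Then $\|W_h\|\le2b$ at every stage, and
$$\langle g^Y\rangle\lesssim bK+\langle g^X\rangle,\qquad\langle\sigma_z^2(W_{h+1})\rangle\lesssim b\big(bK+\langle g^X\rangle\big).$$

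A task $(Y,u,v)$ *has size $b$* if
$$\|v-V^Y_{h_1}\|\le b\quad\text{and}\quad\langle|u|\rangle\le b+\tfrac14\langle g^Y\rangle.$$
A run is *good* if every estimate computed in it satisfies (2). A routine is an *$(\eta,\gamma)$-solver for length $L$* if its output $X$ satisfies
$$\langle|r^X-r^Y-u|\rangle\le\eta b+\gamma\langle g^X\rangle\tag{3}$$
on every good run, for every $b$ and every task of size $b$ on at most $L$ stages. The routine is not told $b$.

**Proposition 1.** Assume regularity, and let $0<\eta\le1$.

1. If $\beta\le c_0\eta^2$, then $\mathrm{Step}(\eta)$ is an $(\eta,0)$-solver for length $1$.
2. Let $\mathsf R$ be an $(\eta,\gamma)$-solver for length $L$, with $\gamma\le1/4$ and $4k\eta\le1$ for an integer $k\ge1$. Then $\mathrm{Split}(\mathsf R,L)$ is a $(4k\eta,\gamma)$-solver for length $kL$.
3. Let $\mathsf R$ be an $(\eta,\gamma)$-solver for length $L$, with $\gamma+\eta^2\le1/4$ and $L\beta\le c_0\eta^2$. Then $\mathrm{Correct}(\mathsf R,L,\eta)$ is a $(3\eta^2,\gamma+\eta^2)$-solver for length $L$.

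Splitting lengthens the interval and enlarges the error. Correcting squares the error and doubles the work. Alternating the two reaches length $H$ after only $O(\sqrt{\log H})$ doublings, which explains the term $\Lambda(H)$.

*Step 2: concentration.* The error in (2) must shrink in proportion to $V-V'$. This is why the tables keep $\theta$ as an index: we estimate differences before optimizing, so the optimizer need not be stable.

**Proposition 2 (Divergence sets).** TV and chi-square sets are $(\rho,0)$-regular. KL sets are $(2\rho e^{C\rho/\beta},\beta)$-regular for every $\beta>0$. They are also $(2\rho/p_{\min},0)$-regular when $\Theta$ is restricted to $w\le1/p_{\min}$.

**Proposition 3 (Wasserstein sets).** Wasserstein sets are $(1,0)$-regular.

## 5 An Example

Planning in the empirical model does not attain our rates, even when $\rho=0$. Let $H=3T$, and let $\xi$ be uniform on $M$ ticket numbers.

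In the first $T$ stages, a gambler who is offered ticket $i$ may keep it for good, or discard it and be offered ticket $\xi$. A kept ticket pays $r_0$ at each later stage of this first third. In the second third, the holder of ticket $i$ becomes a winner if $\xi=i$ at some stage. In the last third, winners receive $1$ per stage.

Suppose that $N$ values of $\xi$ have been observed. In the empirical model, an observed number is worth at least $G=T(1-(1-1/N)^T)$ more than an unobserved one, and every new offer is an observed number. Take $r_0=\min\{1,G/2\}$. The empirical optimal policy then discards every unobserved ticket before stage $T$.

Now let $M$ be a sufficiently large polynomial in $N$ and $H$, and start from an unobserved ticket. In the true model this policy almost never sees an observed number, so it earns almost nothing. Keeping the first ticket earns at least $r_0(T-1)\gtrsim\min\{H,H^3/N\}$. Empirical planning therefore needs order $H^3/\epsilon$ scenarios when $\epsilon\le cH$. At $\epsilon=cH$ this is order $H^2$, whereas NRPVL needs $H^{1+o(1)}$.

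## 6 Conclusion

Independence across stages, states and actions is unnecessary for learning robust policies at nearly the minimax rate. Nested phases attain that rate from scenarios with arbitrary internal dependence, for all four uncertainty sets. Beyond logarithms, two gaps remain. We do not know whether $\Lambda(H)$ can be replaced by $\tilde O(H)$, and we have not determined the constant in the KL exponent.

# Supplementary Materials

## A Technical Results

**Lemma 2** (Bernstein's inequality; Boucheron et al., 2013, Chapter 2). Let $Z_1,\dots,Z_n$ be i.i.d. with $|Z_i|\le b$ and variance at most $\sigma^2$. For $\iota\ge2$,
$$\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|_{L^\iota}\lesssim\sigma\sqrt{\iota/n}+b\iota/n.$$

By Markov's inequality, a variable exceeds $e$ times its $L^\iota$ norm with probability at most $e^{-\iota}$. We also use the standard facts that $\mathrm{Hel}^2\le D_{\rm KL}\le D_\chi$, that $D_{\rm TV}^2\le\mathrm{Hel}^2\le2D_{\rm TV}$, and that $\mathrm{Hel}^2$ is subadditive over products.

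**Lemma 3.** For $\mu,\mu'\in\mathcal H_z$,
$$\sigma_z^2(W)\le2\operatorname{Var}_\mu(W)+16\kappa\|W\|^2,\qquad|(\mu-\mu')W|\le6\sqrt\kappa\,\sigma_z(W)+8\kappa\|W\|.$$

*Proof.* Write $P=P_z^o$. For $|t|\le\|W\|$, the Euclidean norms of $\sqrt P\,(W-t)$ and $\sqrt\mu\,(W-t)$ differ by at most $2\sqrt{2\kappa}\|W\|$. Taking $t=\mu W$ gives the first claim. Taking $t=PW$ and applying Cauchy–Schwarz gives
$$|(\mu-P)W|=\Big|\sum(\sqrt\mu-\sqrt P)(\sqrt\mu+\sqrt P)(W-t)\Big|\le\sqrt{2\kappa}\big(2\sigma_z(W)+2\sqrt{2\kappa}\|W\|\big).$$
Adding the same bound for $\mu'$ gives the second claim. ∎

**Verification of (1).** For TV, the adversary moves the highest-valued mass $\rho$ to a minimizer of $V$, which gives the stated formula. For Wasserstein, (1) is linear programming duality applied to the transport budget (see Gao and Kleywegt, 2023).

For chi-square and KL, fix $w\in\Theta$ and couple $s'\sim P^o_z$ with a uniform variable $U$. The law with density $\mathbb E[w(U)\mid s']$ relative to $P^o_z$ lies in $\mathcal P_z$, by Jensen's inequality. By the rearrangement inequality, the minimum of $\mathbb E[w(U)V(s')]$ over couplings is $\ell_w(P_z^o,V)$. Conversely, every $P\in\mathcal P_z$ arises from such a coupling, with $w$ the decreasing rearrangement of $dP/dP_z^o$. This proves (1). That rearrangement is at most $1/p_{\min}$, so (1) survives the restriction in Proposition 2.

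For all three divergences, $\ell_w(P_z^o,V)$ is thus a minimum of $PV$ over a subset of $\mathcal P_z$ that does not depend on $V$. Hence (R1) holds whenever $\mathcal P_z\subseteq\mathcal H_z$, and in particular whenever $\kappa\ge\rho$.

## B Proof of the Theorems

### B.1 Proof of Lemma 1

Put $e=|r^X-r^Y|$. Applying (R1) in both directions shows that, for every $\theta$,
$$\min_{\mu\in\mathcal H_z}\mu W_{h+1}-e(z)\le X(z,\theta)-Y(z,\theta)\le\max_{\mu\in\mathcal H_z}\mu W_{h+1}+e(z).$$
The same bounds hold for $Q^X(z)-Q^Y(z)$. Since $\mathcal H_z$ is convex, some $\mu'_z\in\mathcal H_z$ satisfies
$$\big|W_h(s)-\mu'_zW_{h+1}-g^X(z)+g^Y(z)\big|\le e(z).\tag{4}$$

Follow the greedy policy of $X$ with the laws $\mu'_z$. On this path $g^X=0$, so (4) gives $W_h(s)\le b+\langle e\rangle-\langle g^Y\rangle\le2b$. By symmetry, $\|W_h\|\le2b$.

Now take any path, with laws $\mu_z$. Write
$$G_X=\langle g^X\rangle,\quad G_Y=\langle g^Y\rangle,\quad\Sigma=\langle\sigma_z^2(W_{h+1})\rangle,\quad M=\langle|(\mu_z-\mu_z')W_{h+1}|\rangle.$$
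Lemma 3 and Cauchy–Schwarz give
$$M\lesssim\sqrt{K\Sigma}+Kb.\tag{5}$$
The expected sum of $W_h(s)-\mu_zW_{h+1}$ telescopes. Summing (4) therefore gives $G_Y-G_X\le4b+M+\langle e\rangle$. With the hypothesis on $\langle e\rangle$, this yields
$$G_Y\le2G_X+7b+2M.\tag{6}$$

Since $\|W\|\le2b$ at every stage,
$$\operatorname{Var}_{\mu_z}(W_{h+1})\le\mu_zW_{h+1}^2-W_h(s)^2+4b\,|W_h(s)-\mu_zW_{h+1}|.$$
Sum this along the path and use (4) and (6):
$$\langle\operatorname{Var}_{\mu_z}(W_{h+1})\rangle\le4b^2+4b(G_X+G_Y+\langle e\rangle+M)\lesssim b(b+G_X+M).$$
Lemma 3 and (5) now give $\Sigma\lesssim b^2K+bG_X+b\sqrt{K\Sigma}$, and hence $\Sigma\lesssim b(bK+G_X)$. Substituting into (5) gives $M\lesssim bK+G_X$. Then (6) gives the bound on $G_Y$. ∎

### B.2 Proof of Proposition 1

We use one observation repeatedly. If a task has size $b$ and its output $X$ satisfies (3) with $\eta\le1$ and $\gamma\le1/4$, then Lemma 1 applies to $X$ and $Y$ with $2b$ in place of $b$. Put $\tau=c_0\eta^2$.

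*Part 1.* The error $r^X-r^Y-u$ equals $\hat D-D$. Since $m=(1+\kappa)/\tau^2$ and $\sigma_z(W)\le\|W\|\le b$, inequality (2) bounds it by $4\tau b\le\eta b$.

*Part 2.* The bound $\langle|u|-g^Y/4\rangle\le b$ also holds on every subinterval. Indeed, a path on a subinterval can be extended by greedy actions of $Y$, which adds only nonnegative terms.

We claim that every piece receives a task of size $4b$. This is clear for the last piece. Suppose it holds for the pieces processed so far. By the Markov property we may add their guarantees, so on their union
$$\langle|r^X-r^Y-u|\rangle\le4k\eta b+\gamma\langle g^X\rangle.\tag{7}$$
Since $4k\eta\le1$, the observation gives $\|V_h^X-V_h^Y\|\le4b$ on that union. The next task therefore has size $4b$ too. When all pieces are processed, (7) is the required guarantee.

*Part 3.* Let $e'=r^{X'}-r^Y-u$, and let $\nu=\hat D-D$ be the error of the new batch. The definitions give
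$$u'=\nu-e'.$$
Apply the observation to $X'$ and $Y$, with $W=V^{X'}-V^Y$ and $K=1+\kappa L$. We have $m=LK/\tau^2$ and $L\beta\le\tau$. So (2), Cauchy–Schwarz and Lemma 1 give
$$\langle|\nu|\rangle\le\sqrt{\frac{L\langle\sigma_z^2(W_{h+1})\rangle}{m}}+4bL\Big(\sqrt{\frac\kappa m}+\frac1m+\beta\Big)\lesssim\tau\Big(b+\frac{\langle g^{X'}\rangle}{K}\Big).\tag{8}$$
For small $c_0$ it follows that $\langle|u'|\rangle\le2\eta b+(\gamma+\eta^2)\langle g^{X'}\rangle$. Thus the second task $(X',u',v)$ has size $2\eta b$. Its error $e''=r^X-r^{X'}-u'$ satisfies
$$\langle|e''|\rangle\le2\eta^2b+\gamma\langle g^X\rangle.$$

The observation, applied to $X$ and $X'$, gives $\langle g^{X'}\rangle\lesssim bK+\langle g^X\rangle$. Substituting into (8) gives $\langle|\nu|\rangle\le\eta^2(b+\langle g^X\rangle)$ for small $c_0$. The total error is
$$r^X-r^Y-u=e''+u'+e'=e''+\nu,$$
so adding the last two bounds finishes the proof. ∎

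### B.3 Proof of Theorem 6

*The run is good.* The arguments of each $\hat D$ depend only on earlier batches. For each $z$, the new batch supplies i.i.d. draws from $P_z^o$. By (R2) and a union bound over batches and triples, the run is good with probability at least $1-\delta$. This is the only probabilistic step, and it uses only the marginals of a scenario.

*Accuracy.* Put $\Gamma_i=\prod_{j=4}^{i-1}2^{j-2}=2^{(i-2)(i-3)/2-1}$. Then $H_i=\lceil H/\Gamma_i\rceil$ and $\Gamma_{J-1}<H$, so $J\lesssim\sqrt{\log H}$. Since $\Gamma_i$ grows faster than any exponential,
$$\sum_{i=4}^J64^iH_i\lesssim H.\tag{9}$$
By (9) and $\beta\le c/H$, we have $H_i\beta\le c_04^{-i}$ for every $i$. For $j\ge1$ we have $\zeta_j^2\ge\zeta_0/16\gtrsim\epsilon/H$, so $H\beta\le c_0\zeta_j^2$. All conditions on $\beta$ in Proposition 1 therefore hold. The increments of $\gamma$ total at most $\sum_{i\ge5}4^{-i}+\sum_{j\ge1}\zeta_j^2<1/4$, because $\zeta_j$ at least doubles until it reaches $1/16$.

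Since $4\cdot2^{i-2}\cdot3\cdot4^{-i-1}\le2^{-i}$, backward induction shows that $\mathsf R_i$ is a solver for length $H_i$ with $\eta=2^{-i}$. Since $3\zeta_{j+1}^2\le\zeta_j$, each $\mathsf T_j$ is a solver for length $H$ with $\eta=\zeta_j$.

The initial table has $V^Y=0$ and $r^Y=0$, so the initial task has size $H$. Hence
$$\langle|r^X-r|\rangle\le\epsilon/4+\tfrac14\langle g^X\rangle.\tag{10}$$
Apply Lemma 1 to $X$ and the exact table $r_z+\ell_\theta(P_z^o,V^*_{h+1})$. It gives $\|V_1^X-V_1^*\|\le\epsilon/2$. For $a=\hat\pi_h(s)$, (R1) gives
$$V_h^X(s)-V_h^{\hat\pi}(s)\le|r^X-r|(z)+\max_{\mu\in\mathcal H_z}\mu(V^X_{h+1}-V^{\hat\pi}_{h+1}).$$
Unroll this along the maximizing laws. On that path $g^X=0$, so (10) gives $V_1^X-V_1^{\hat\pi}\le\epsilon/4$. Thus $\hat\pi$ is $\epsilon$-optimal.

*Number of scenarios.* One call of $\mathsf R_4$ makes at most $2^{i-4}\Gamma_i$ calls of $\mathsf R_i$. It therefore draws $O(2^i\Gamma_i)$ batches at level $i$, each of precision $O(16^iH_i(1+\kappa H_i))$. Also $\Gamma_iH_i\le H+\Gamma_i\le2^iH$. By (9), these precisions sum to at most
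$$C\sum_{i=4}^J64^iH(1+\kappa H_i)\lesssim\Lambda(H)+\kappa H^2.$$

We have $4\zeta_{j+1}=\sqrt{4\zeta_j}$ until the cap is reached, so $2^{j^*}\lesssim\log(2H/\epsilon)$. The routine $\mathsf T_0$ makes $2^{j^*}$ calls of $\mathsf R_4$. It draws fewer than $2^{j^*}$ further batches, each of precision $O(H(1+\kappa H)H^2/\epsilon^2)$. The sum of all precisions is thus at most
$$C\log(2H/\epsilon)\big((H^3+\kappa H^4)/\epsilon^2+\Lambda(H)\big).$$
This also bounds the number of batches. The definition of $n(m)$ completes the proof. ∎

### B.4 Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Property (R1) was checked in Appendix A. We show that (R2) holds with $\beta=Cx$ whenever
$$\int_E|w-1|\le x+\sqrt{\kappa|E|}\qquad\text{for all }w\in\Theta\text{ and measurable }E\subseteq(0,1).\tag{11}$$

Fix $z,V,V'$. Write $P=P_z^o$, $W=V-V'$, $b=\|W\|$, $n=n(m)$, and
$$\Psi=(q_{\hat P,V}-q_{\hat P,V'})-(q_{P,V}-q_{P,V'}).$$
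Then $|\Psi|\le2b$, and the error at $w$ is
$$\int w\Psi=(\hat P-P)W+\int(w-1)\Psi.\tag{12}$$

*Partial integrals of $\Psi$.* We claim that, for $\alpha\in(0,1]$ and $\iota\ge2$,
$$\Big\|\int_0^\alpha\Psi\Big\|_{L^\iota}\lesssim b\big(\sqrt{\alpha\iota/n}+\iota/n\big).\tag{13}$$
Let $V_t=V'+tW$ and $A(t)=\int_0^\alpha(q_{\hat P,V_t}-q_{P,V_t})$. The function $A$ is continuous and piecewise linear, and $\int_0^\alpha\Psi=\int_0^1A'(t)\,dt$.

Outside a finite deterministic set of $t$, one ordering of the states sorts $V_{t'}$ for all $t'$ near $t$. Fix such a $t$. Let $s(\cdot)$ be the inverse distribution function of $P$ in this ordering, and put $G=W\circ s$. The sample has the law of $s(U_1),\dots,s(U_n)$ for independent uniform $U_i$. Hence $A'(t)$ has the law of
$$\frac1n\sum_ic_iG(U_i)-\int_0^\alpha G,$$
where the weights $c_i\in[0,1]$ place total weight $\alpha n$ on the smallest $U_i$.

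The differences $c_i-\mathbf 1\{U_i\le\alpha\}$ all have the same sign. The last expression is therefore at most, in absolute value,
$$\Big|\frac1n\sum_iG(U_i)\mathbf 1\{U_i\le\alpha\}-\int_0^\alpha G\Big|+b\,\Big|\frac1n\sum_i\mathbf 1\{U_i\le\alpha\}-\alpha\Big|.$$
Both terms are centered averages of variables bounded by $b$, with variance at most $b^2\alpha$. Lemma 2 and Minkowski's integral inequality prove (13).

*All weights at once.* Take $\iota=\log(Cn/\delta')$. Apply (13) at $\alpha=1/n,\dots,1$, both to $(V,V')$ and to $(-V,-V')$. Use $|\Psi|\le2b$ between grid points. With probability at least $1-\delta'/2$,
$$\Big|\int_0^\alpha\Psi\Big|+\Big|\int_{1-\alpha}^1\Psi\Big|\lesssim b\sqrt{\alpha\iota/n}\qquad\text{for all }\alpha\in[\iota/n,1].\tag{14}$$

Let $\alpha_0\le1/2$ be the power of two in $[\iota/n,2\iota/n)$. Partition $(0,1)$ into two end intervals of length $\alpha_0$ and the intervals $[\alpha,2\alpha]$ and $[1-2\alpha,1-\alpha]$ for $\alpha=\alpha_0,2\alpha_0,\dots,1/4$. By (11), the end intervals contribute $O(b(x+\sqrt{\kappa\iota/n}))$ to $\int(w-1)\Psi$.

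Since $w$ is monotone, (11) gives $|w-1|\le(x+\sqrt{\kappa\alpha})/\alpha$ on $[\alpha,1-\alpha]$. By the second mean value theorem and (14), each interval at scale $\alpha$ contributes at most
$$Cb\big(x\sqrt{\iota/(n\alpha)}+\sqrt{\kappa\iota/n}\big).$$
Summing over scales gives
$$\sup_{w\in\Theta}\Big|\int(w-1)\Psi\Big|\lesssim b\big(x+\sqrt{\kappa\iota/n}\,\log n\big).$$
Lemma 2 handles the first term of (12). The choice of $n(m)$ ensures $C\iota\log^2n\le n/m$, so (2) follows.

*Verification of (11).* For chi-square, Cauchy–Schwarz gives $\int_E|w-1|\le\sqrt{\rho|E|}$. For TV, the integral is at most $\min\{\rho,|E|\}\le\sqrt{\rho|E|}$.

For KL, let $y$ be the average of $|w-1|$ over $E$. We have $f(w)\ge f(1+|w-1|)$ and $f(1+y)\ge\frac y2\log(1+y)$. Jensen's inequality then gives
$$|E|\,y\log(1+y)\le2\rho.$$
If $|E|y>x$, then $1+y\le e^{2\rho/x}$, and so $\log(1+y)\ge y/(1+y)\ge ye^{-2\rho/x}$. Hence $(|E|y)^2\le2\rho e^{2\rho/x}|E|$. This proves (11) with $\kappa=2\rho e^{2\rho/x}$, and we take $x=\beta/C$.

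Finally, if $w\le1/p_{\min}$, then $f(w)\ge p_{\min}(w-1)^2/2$. Cauchy–Schwarz gives (11) with $x=0$ and $\kappa=2\rho/p_{\min}$. ∎

**Proof of Proposition 3.** For $\kappa=1$, the set $\mathcal H_z$ is the whole simplex. Since $\min W\le V^\lambda-V'^\lambda\le\max W$, property (R1) holds.

For each $s'$, the map $\lambda\mapsto V^\lambda(s')$ is a minimum of $|\mathcal S|$ affine functions and is eventually constant. So $\lambda\mapsto(\hat P_z-P_z^o)(V^\lambda-V'^\lambda)$ is piecewise linear and eventually constant. Its breakpoints lie in a deterministic set of at most $2|\mathcal S|^2$ points. Its absolute value is largest at $0$ or at one of these points. Lemma 2 and a union bound show that it is at most $\|W\|/\sqrt m$ with probability at least $1-\delta'$. ∎

### B.5 Proofs of Theorems 1–4

Theorems 2–4 follow from Theorem 6 and Propositions 2 and 3. For the first KL bound, take $\beta=c\epsilon/H^2$.

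For Theorem 1, let $L=\lceil\rho^{-1}\log(4H^2/\epsilon)\rceil$. If $L\ge H$, then $\rho H\lesssim\log(4H^2/\epsilon)$, and Theorem 6 already gives the claim.

Otherwise, divide the stages into at most $2H/L$ blocks of length $L$, the last possibly shorter. The *window* of a block consists of that block and the next one, if any, with zero terminal value. Run NRPVL on each window with horizon parameter $2L$, accuracy $\epsilon_1=\epsilon L/(4H)$ and failure probability $\delta/H$. On each block, use the policy computed for its window.

All windows use the same scenarios, since we only need a union bound over them. By Theorem 6, the number of scenarios is
$$\tilde O\big((L^3+\rho L^4)/\epsilon_1^2+\Lambda(2L)\big)=\tilde O(N_{\rm TV}+\Lambda(B)).$$

It remains to bound the loss. Write $\operatorname{sp}(W)=\max W-\min W$. In (1), the term $\rho\min V$ is the same for all $z$, and the remaining weight has mass $1-\rho$. Each Bellman step therefore multiplies the span of a difference by at most $1-\rho$.

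Fix a block $[h_0,h_1)$, and let $U$ be the optimal value of its window at stage $h_1$. Then
$$\operatorname{sp}(V^*_{h_1}-U)\le H(1-\rho)^L\le\epsilon/(4H).$$
Let $\mathcal T$ and $\mathcal T^{\hat\pi}$ be the optimal and policy Bellman operators composed over the block. Both are monotone and commute with adding constants. The window guarantee gives $\mathcal T^{\hat\pi}U\ge\mathcal TU-\epsilon_1$, and hence
$$\mathcal T^{\hat\pi}V^*_{h_1}\ge V^*_{h_0}-\epsilon_1-\epsilon/(4H).$$
Adding over the blocks bounds the total loss by $\epsilon$. ∎

### B.6 Proof of Theorem 5

Each instance has at least $|\mathcal S|-2$ decision states $y_i$ and a special state $x$. At each $(h,y_i)$, one action is *right*. It leads to $x$ with probability $p_1$, and every other action does so with probability $p_0$. Otherwise the state stays at $y_i$.

Right actions are uniform and independent across $i$. They are also independent across $h$ in the non-stationary case, and constant in $h$ in the stationary case. Put $\mathfrak h=\mathrm{Hel}^2(\mathrm{Ber}(p_0),\mathrm{Ber}(p_1))$. We will choose the instances so that:

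- **(a)** an $\epsilon$-optimal policy is wrong at no more than a tenth of the pairs $(h,y_i)$ with $h\le H/2$;
- **(b)** $1/\mathfrak h\gtrsim N_*$.

*Step 1: (a) and (b) imply the theorem.* Let $k$ be the number of independent hidden actions at stages $h\le H/2$. Then $k\gtrsim|\mathcal S|$ in the stationary case and $k\gtrsim|\mathcal S|H$ in the other.

Consider guessing one hidden action from at most $T'$ relevant queries. Compare with the null model, in which all its actions have parameter $p_0$. Put $t=\lfloor1/(2500\mathfrak h)\rfloor$, and let $T_a$ count the queries to action $a$. Couple the first $t$ outcomes of action $a$ under the two models. The total variation distance between the null run and the run with right action $a$ is then at most $\mathbb P_{\rm null}(T_a>t)+\sqrt{t\mathfrak h}$. Since $\sum_a\mathbb P_{\rm null}(T_a>t)\le T'/(t+1)$, the guess is correct with probability at most
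$$\frac1{|\mathcal A|}+\frac1{50}+\frac{2500\,T'\mathfrak h}{|\mathcal A|}.$$

An algorithm with $T$ queries in total spends more than $T'=50T/k$ on at most a fiftieth of the hidden actions. Apply the last bound to each hidden action, stopping the algorithm before it exceeds $T'$ there. If $T\le ck|\mathcal A|/\mathfrak h$, the expected fraction of wrong pairs is at least $0.4$. By (a), the algorithm fails with probability at least $1/3$.

*Step 2: the instances.* Choose a model that attains $L_zV^*_{h+1}$ at every $z$. The robust value of a policy is at most its value in this model. So its loss from $y_i$ is at least the expected sum of its action gaps in this model. To obtain (a), it suffices to check two facts for $h\le H/2$:

- every wrong action has gap at least $C\epsilon/H$;
- every policy started at $y_i$ is at $y_i$ at stage $h$ with probability at least $c$.

**Chi-square and KL.** The states $y_i$ pay $1$. The state $x$ is absorbing and pays $0$. The adversary raises the probability of reaching $x$ from $p$ to
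$$\varphi(p)=\max\{p':D(\mathrm{Ber}(p'),\mathrm{Ber}(p))\le\rho\}.$$
This function is continuous, with $\varphi(0)=0$ and $\varphi(p)\ge p$. Let $\Delta=C\epsilon/H^2\le1/H$. We arrange that $\varphi(p_0)=\varphi(p_1)+\Delta\le5/H$. Survival then has constant probability and $V^*_{h+1}(y_i)\gtrsim H$. Wrong actions have gap at least $c\Delta H$, so (a) holds.

For the first choice, take $p_1=0$. Then $\mathfrak h\le2p_0$ and $D(\mathrm{Ber}(\Delta),\mathrm{Ber}(p_0))=\rho$. For chi-square this gives $p_0\le2\Delta^2/\rho$. For KL it gives $\rho\le\Delta\log(\Delta/p_0)$, so
$$p_0\le\Delta e^{-\rho/\Delta}\le(\Delta^2/\rho)\,e^{-\rho/(2\Delta)}.$$
These bounds give the second terms of $N_\chi$ and $N_{\rm KL}(c)$, which dominate when $\rho\ge1/H$.

For $\rho<1/H$ we may also take $p_1=1/H$. Since $\mathrm{Hel}^2\le D$, we have $\varphi(p_1)\le4/H$. For both divergences and $y\ge0$, $D(\mathrm{Ber}(p+y),\mathrm{Ber}(p))$ is nonincreasing in $p$ while $p+y\le1/2$. Hence $\varphi(p_1+\Delta)\ge\varphi(p_1)+\Delta$, and we can choose $p_0\in[p_1,p_1+\Delta]$. Then $\mathfrak h\le2H\Delta^2$, which gives the term $H^3/\epsilon^2$. The better of the two choices satisfies (b).

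**Total variation.** The states $y_i$ pay $0$. The state $x$ is nominally absorbing and pays $1$. Take $p_0=\rho+1/H$ and $p_1=p_0+\Delta$, with $\Delta=C\epsilon p_0/H\le p_0$.

All the $y_i$ have the same optimal value, so the adversary may always move mass $\rho$ from $x$ to the starting state $y_i$. The resulting chain moves down with probability $\rho$. It moves up with probability $1/H$, plus $\Delta$ under the right action. The difference $d_h=V_h^*(x)-V_h^*(y_i)$ satisfies
$$d_h=1+(1-p_0-\Delta)\,d_{h+1}.$$
Thus $d_h\ge0$, which confirms the adversary's choice, and $d_{h+1}\gtrsim1/p_0$ for $h\le H/2$. Wrong actions have gap at least $c\Delta/p_0$.

The upward probability is at most $3\max\{\rho,1/H\}$. If $\rho\ge1/H$, induction shows that the chain is at $y_i$ with probability at least $1/4$ at every stage. Otherwise it never leaves $y_i$ with probability at least $(1-3/H)^H$. This gives (a), and $\mathfrak h\le2\Delta^2/p_0$ gives (b).

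**Wasserstein.** Add a state $x'$. Both $x$ and $x'$ pay $1$ and nominally lead to $x'$. The states $y_i$ pay $0$. Let $d^p=H\rho^p$ between $x'$ and every other state, and $d^p=2\rho^p$ between all other distinct pairs. This defines a metric. Take $p_0=1/2$ and $p_1=1/2+\Delta$, with $\Delta=C\epsilon/H^2\le1/H$.

The budget lets the adversary move mass $1/2$ from $x$ to $y_i$, or mass $1/H$ from $x'$ to $y_i$. The resulting chain moves down with probability $1/H$. It moves up with probability $\Delta$ under the right action, and never under a wrong one. Therefore
$$d_h=1+(1-1/H-\Delta)\,d_{h+1},$$
and $d_{h+1}\gtrsim H$ for $h\le H/2$. Wrong actions have gap at least $c\Delta H$, and the chain never leaves $y_i$ with probability at least $(1-1/H)^H$. This gives (a), and $\mathfrak h\le4\Delta^2$ gives (b). ∎
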